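# Exact Analytic Moment Matching: A Classification of Signal Generators

Claude

*Autonomous unpublished manuscript*

***Abstract*— The guarantees of kernel-based moment matching assume that the moment of the plant lies in the chosen Reproducing Kernel Hilbert Space. For an analytic kernel, this forces the moment to be analytic. We determine which signal generators make every moment analytic. We consider analytic, neutrally stable generators of order $d$ with observable linearization, and analytic, locally exponentially stable plants, in continuous or discrete time. We prove the following dichotomy, locally at the equilibrium. If the generator becomes linear after an analytic change of coordinates and, in continuous time, of time scale, then every moment is analytic and is matched by a stable analytic model of order $d$. For every other generator, a Baire-generic plant of any order at least $d+2$ has a moment with divergent Taylor series, and no stable analytic model with fewer states than the plant matches it exactly. No condition on resonances or small divisors is imposed.**

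***Index Terms*— Model reduction, moment matching, kernel methods, center manifolds, analytic linearization**

## I. Introduction

The moment of a nonlinear plant expresses its steady-state output as a function of the state of a signal generator [2]. Once this function is known, the steady state can be reproduced by a model with as many states as the generator, however large the plant is. Moreschini, Scandella, Astolfi, and Parisini [1] estimate the moment from data in a Reproducing Kernel Hilbert Space (RKHS). Their Theorems 2–4 assume that the moment belongs to this space, and the kernels they use are analytic. Since the plant is unknown, it is natural to ask whether such an assumption can be secured by the choice of the generator.

**Main Objective:** We seek all generators for which the moments of stable analytic plants are analytic, and all generators for which these plants can be reduced exactly to analytic models of bounded order.

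**State of the Art:** The moment is the output evaluated on a center manifold, and center manifolds of analytic systems need not be analytic [3], [4]. Park, Jang, Astolfi, Shim, and Lee [5] have recently developed a notion of moment represented by the polynomial or formal solution of the invariance equation. The same equation arises in output regulation [6], where it is commonly solved by Taylor expansion [7].

Convergence of this expansion is known in special cases. For linear neutrally stable generators it follows from a contraction argument. Building on Aulbach [8], Aguilar and Krener [9] proved it for planar neutrally stable generators with nonzero eigenvalues. In observer design, it has been established under a Poincaré condition [10], which excludes neutral oscillations, and under small-divisor conditions, to which an erratum added a further hypothesis [11]. Divergence caused by degenerate linear parts, resonances, or small divisors has been studied for singular partial differential equations [12], [13]. Bruno's theorem [14] gives analytic normal forms under a formal condition together with an arithmetic one. To our knowledge, no necessary and sufficient condition on the generator has been available.

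**Contributions:** We call a generator *essentially linear* if it is analytically equivalent to a linear neutrally stable one, allowing a state-dependent time scale in continuous time. For analytic, neutrally stable generators of order $d$, we prove the following local results. The last two also assume that the linearization of the generator is observable.

- *Analytic solvability.* Every analytic invariance equation with hyperbolic linear part has an analytic solution if and only if the generator is essentially linear.
- *Description of all moments.* For an essentially linear generator, the moments of stable analytic plants are exactly the analytic germs vanishing at the origin. Each is matched by a stable analytic model of order $d$.
- *Generic irreducibility.* For any other generator, a generic stable analytic plant of order at least $d+2$ has no exact stable analytic reduced model. Its moment lies in no RKHS whose kernel is analytic at the origin.

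The positive statements use standard arguments. The new results are necessity in the first item and the whole of the third.

Several ingredients are borrowed. Propagating convergence along polynomial families is an idea of Ilyashenko [15] and Pérez-Marco [16]. Recovering a singular vector field from a holonomy map goes back to Mattei and Moussu [17], and linearizing it through an Euler-type symmetry is discussed in [18]. The irreducibility proof uses Gabrielov's rank theorem [19], [20].

**Organization:** Section II fixes the setting and Section III states the problem. Section IV introduces essentially linear generators, with the associated models and kernels. Section V contains the main results and their proofs. Section VI applies them to examples, including the generators of [1], and Section VII concludes.

## II. Preliminaries

### A. Main Notations

Time is continuous ($\mathbb T=\mathbb R$, $\sigma x=\dot x$) or discrete ($\mathbb T=\mathbb Z$, $\sigma x(t)=x(t+1)$). A complex number is *stable* if it lies in the open left half-plane, respectively the open unit disc. It is *neutral* if it lies on the boundary of that set. A matrix is stable if all its eigenvalues are, and *hyperbolic* if none is neutral. Segments are compact and have positive length.

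Power series have complex coefficients unless called real. We write $\mathfrak m$ for the ideal of series without constant term, and $[F]_k$ for the homogeneous part of degree $k$ of $F=\sum F_\alpha z^\alpha$. We use the submultiplicative norms
$$\|F\|_r:=\sum_\alpha|F_\alpha|r^{|\alpha|},\qquad \|F\|:=\|F\|_1,$$
taking the maximum over components for vectors.

The space $\mathcal J_k$ of $k$-jets consists of series truncated after degree $k$. An operator $R$ preserving every power of $\mathfrak m$ acts on $(\mathcal J_k,\|\cdot\|)$, with norm $\|R\|_{(k)}$. A family of such operators is *tame* if there is $C$ such that
$$\|R\|_{(k)}\le C^k\quad\text{for every member }R\text{ and every }k\ge1 .$$
Tameness is unaffected by invertible linear changes of variables. Composition with a convergent map fixing the origin is tame. The value of $C$ may change from line to line.

We often use *Bernstein's lemma* [22]. If a polynomial of degree at most $k\geq1$, with values in a normed space, is bounded by $1$ on a segment, then its coefficients are bounded by $C^k$, where $C$ depends only on the segment.

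### B. Analytic Kernels

A kernel $\mathsf k$ is *analytic* if it is real-analytic near $(0,0)$. Every function $v$ in its RKHS $\mathcal H$ is then analytic near $0$. This follows componentwise from Cauchy's estimates and the inequality [21, Sec. 4.3]
$$|\partial^\alpha v(\omega)|^2\le|v|_{\mathcal H}^2\,\partial_\omega^\alpha\partial_{\omega'}^\alpha\mathsf k(\omega,\omega')\big|_{\omega'=\omega}.$$
Polynomial kernels, Gaussian kernels, and their products are analytic.

### C. Moments of Analytic Systems

A *plant* of order $d_x$ is a system
$$\sigma x=f(x,u),\qquad y=h(x,u),\qquad x\in\mathbb R^{d_x},\tag{1}$$
where $f,h$ are real-analytic near the origin and vanish there, and $A:=\partial_xf(0,0)$ is stable. The input and output dimensions are fixed. A *model* is a system of the same kind, with state $\xi\in\mathbb R^{d_\xi}$. Minimality is not required. The signal generator is
$$\sigma\omega=s(\omega),\qquad u=\ell(\omega),\qquad\omega\in\mathbb R^d,\tag{2}$$
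where $s,\ell$ are real-analytic and vanish at $0$, with linear parts $S,L$.

**Assumption 1.** *The generator is neutrally stable: the origin is Lyapunov stable and all nearby points are Poisson stable. The pair $(S,L)$ is observable.*

Neutral stability makes every eigenvalue of $S$ neutral. Set $\mathcal DF:=(\partial F/\partial\omega)s$ if $\mathbb T=\mathbb R$, and $\mathcal DF:=F\circ s$ if $\mathbb T=\mathbb Z$. The invariance equation is
$$\mathcal D\pi=f(\pi,\ell),\qquad\pi(0)=0.\tag{3}$$
For each $k$ it has a $C^k$ solution near $0$ [3]. The germ of $\pi$ is unique, because backward orbits of (2) stay small and the plant contracts near the origin. Its Taylor series $\hat\pi$ is the unique formal solution of (3).

The *moment* is the germ $W:=h(\pi,\ell)$, with Taylor series $\hat W$. A model *matches* the plant if their moments coincide. It *matches formally* if the Taylor series of their moments coincide, which is a weaker requirement.

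## III. Problem Statement

For a generator satisfying Assumption 1, we ask two questions.

**Q1.** Does the moment of every plant belong, near the origin, to some RKHS with an analytic kernel?

**Q2.** Is there an integer $m$ such that every plant is matched by a model of order at most $m$?

In Q1 the kernel and the neighborhood may depend on the plant, so a negative answer cannot be repaired by tuning hyperparameters. In Q2, recall that models are analytic. If output maps of finite smoothness are allowed, order $d$ always suffices [2].

To describe typical plants, fix any $r_0>0$. Let $\mathcal P_{d_x}$ be the set of plants of order $d_x$ with $\|f\|_{r_0}+\|h\|_{r_0}<\infty$. It is an open subset of a Banach space. A property is *generic* if it holds outside a meagre subset of $\mathcal P_{d_x}$.

## IV. An Analytic Moment Matching Framework

### A. Essentially Linear Generators

**Definition 1** (Essential linearity)**.** *The generator is essentially linear if, in some real-analytic coordinates centered at the origin,*

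- *for $\mathbb T=\mathbb R$: $s(\omega)=\vartheta(\omega)S\omega$, with $S$ skew-symmetric, $\vartheta$ scalar and analytic, and $\vartheta(0)=1$;*
- *for $\mathbb T=\mathbb Z$: $s(\omega)=S\omega$, with $S$ orthogonal.*

In continuous time the frequencies of such a generator may depend on the amplitudes, but their ratios may not. The following test will be useful.

**Proposition 1.** *If the periodic points of a generator are dense near the origin but fill no neighborhood of it, then the generator is not essentially linear.*

*Proof.* In the coordinates of Definition 1, the periodic points, equilibria included, form a finite union of linear subspaces. This set is closed. □

### B. Model and Kernel Selection

The next construction is a local Luenberger observer. For $\dim A_o=d$ it gives a member of the family of models in [2].

**Lemma 1.** *Suppose that Assumption 1 holds. Let $A_o$ be a real stable matrix of size at least $d$ with distinct eigenvalues. There are an injective real matrix $\Pi$ and a real-analytic $f_o$, with $f_o(0,0)=0$ and $\partial_xf_o(0,0)=A_o$, such that $\pi(\omega)=\Pi\omega$ solves (3) for $f=f_o$.*

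*Proof.* Given $B_o$, solve $\Pi S=A_o\Pi+B_oL$. In an eigenbasis of $A_o$, with eigenvalues $a_j$, the $j$th row of $\Pi$ can be any vector in the row space of $L(S-a_j)^{-1}$ if complex $B_o$ is allowed.

The sum of any $m\le d$ of these row spaces has dimension equal to the rank of the matrix with block rows $L,LS,\dots,LS^{m-1}$. This rank is at least $m$ by observability. By Rado's theorem [23], one can therefore choose independent vectors from $d$ of the spaces. The minors of $\Pi$ are polynomials in $B_o$, so some real $B_o$ also makes $\Pi$ injective. With $\Pi^+$ a left inverse, take
$$f_o(x,u):=\Pi s(\Pi^+x)+A_o(x-\Pi\Pi^+x)+B_o\big(u-\ell(\Pi^+x)\big).\qquad\square$$

Taking $A_o$ of size $d$ and output $v(\Pi^{-1}x)$ shows that *every real-analytic germ $v$ with $v(0)=0$ is the moment of a model of order $d$.*

These germs are collected by the kernels
$$\mathsf k_r(\omega,\omega'):=\frac{\omega^\top\omega'}{r^2-\omega^\top\omega'}\,\mathbf I,\qquad|\omega|,|\omega'|<r.\tag{4}$$
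Indeed, expanding (4) shows that its RKHS $\mathcal H_r$ consists of the real series $v\in\mathfrak m$ with $\sum_\alpha|v_\alpha|^2r^{2|\alpha|}\alpha!/|\alpha|!<\infty$. This sum is finite whenever $\|v\|_r$ is.

## V. Analysis of the Moment

For a stable number $\lambda$ and $b\in\mathfrak m$, the operator $\mathcal D-\lambda-b$ is invertible on every $\mathcal J_k$, since $\mathcal D$ has neutral spectrum there and $b$ raises degrees. Let
$$R_{\lambda,b}:=(\mathcal D-\lambda-b)^{-1}$$
act on formal series. We call $\lambda$ *regular* if $R_{\lambda,b}\,g$ converges for all convergent $b\in\mathfrak m$ and $g$.

The first theorem concerns the invariance equation alone and does not need Assumption 1.

**Theorem 1** (Analytic Solvability)**.** *Let $s$ be real-analytic with $s(0)=0$, and let all eigenvalues of $S$ be neutral. The following are equivalent.*

**R11.** *The generator is essentially linear.*

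**R12.** *For every real-analytic $F(x,\omega)$ with $F(0,0)=0$ and $\partial_xF(0,0)$ hyperbolic, the equation $\mathcal D\pi=F(\pi,\omega)$, $\pi(0)=0$, has an analytic solution near $0$.*

**R13.** *All but countably many points of some segment of stable numbers are regular.*

For systems with hyperbolic zero dynamics, the regulator equations reduce to the equation in R12 [6], [9]. Theorem 1 thus gives the exact scope, in any dimension, of the analyticity property used in [9] for planar exosystems.

The next two theorems form the dichotomy.

**Theorem 2** (Exact Analytic Matching)**.** *Suppose that Assumption 1 holds and that the generator is essentially linear. The moments of plants are exactly the germs of the functions in $\bigcup_{r>0}\mathcal H_r$. Every plant is matched by a model of order $d$.*

**Theorem 3** (Generic Irreducibility)**.** *Suppose that Assumption 1 holds and that the generator is not essentially linear. Let $d_x\ge d+2$. A generic plant in $\mathcal P_{d_x}$ has the following properties.*

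**R31.** *No model of order less than $d_x$ matches it, even formally.*

**R32.** *The series $\hat W$ diverges. Hence $W$ does not agree near the origin with any element of an RKHS with an analytic kernel.*

**Corollary 1.** *Under Assumption 1, each of Q1 and Q2 has a positive answer if and only if the generator is essentially linear.*

Moments are continuous, so R31 also excludes matching almost everywhere in the sense of [1, Def. 10]. It does not exclude approximate matching, or matching along a single orbit.

### A. Proofs of the Main Results

#### 1) Instrumental results

We first turn convergence into a uniform estimate.

**Lemma 2.** *(i) To verify that $\lambda$ is regular, it suffices to consider $g\in\mathfrak m^2$. If $\lambda$ is real, it also suffices to consider real $b$ and $g$.*

*(ii) If R13 holds, there is a segment $\Lambda$ of stable numbers such that, for all $r,M>0$, the family $\{R_{\lambda,b}:\lambda\in\Lambda,\ b\in\mathfrak m,\ \|b\|_r\le M\}$ is tame.*

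*Proof.* On $\mathcal J_k$ we have
$$R_{\lambda,b}=\sum_{j=0}^k(R_{\lambda,0}\,b)^jR_{\lambda,0}.\tag{5}$$

(i) Subtracting the $1$-jet of the solution reduces the problem to $g\in\mathfrak m^2$. Now let $\lambda,b_1,b_2,g$ be real, and suppose that $R_{\lambda,b_1+tb_2}g$ converges for every real $t$. By Baire's theorem, its degree-$k$ part is bounded by $C^{k+1}$ on some interval of $t$, for all $k$. By (5), this part is a polynomial in $t$ of degree at most $k$. Bernstein's lemma gives convergence at $t=i$. Complex $g$ follows by linearity.

(ii) Consider the complete metric space of triples $(\lambda,b,g)$ with $\lambda$ in the given segment, $b\in\mathfrak m$, and $\|b\|,\|g\|<\infty$. It is covered by countably many nowhere dense slices $\{\lambda=\text{const}\}$ and by the closed sets
$$\big\{\|[R_{\lambda,b}g]_k\|\le N^{k+1}\text{ for all }k\big\},\qquad N\in\mathbb N .$$
One of these sets has an interior point. By linearity in $g$, the family $R_{\lambda,b}$ is tame for $\lambda$ in a subsegment $\Lambda$ and $b$ in a ball around some $b_0$.

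If $\|b\|_r\le M$, then $b^t(\omega):=b_0(\omega)+(b-b_0)(t\omega)$ lies in this ball for $0\le t\le t_0(r,M)$. By (5), the operator $R_{\lambda,b^t}$ on $\mathcal J_k$ is a polynomial in $t$ of degree at most $k$. Bernstein's lemma bounds it at $t=1$. □

The next lemma is a truncated version of the fact that a function with uniformly bounded powers is bounded by one.

**Lemma 3.** *For every $M\ge1$ there is $C$ with the following property. Let $K\ge1$ and $F=\sum_{j\ge1}F_j\zeta^j$. If all coefficients of degree at most $K$ of all powers $F^l$, $l\geq1$, are bounded by $M^K$, then $|F_j|\le C^j$ for $j\le K$.*

*Proof.* We may assume that $F$ is a nonzero polynomial of degree at most $K$. Let $\varphi(t):=\log\max_{|\zeta|=e^t}|F|$. By Schwarz's lemma, $\varphi(t)-t$ is nondecreasing.

For $i\ge0$ define $t_i$ by $\varphi(t_i)=2^{i+1}$, and set $\gamma_i:=t_{i+1}-t_i$. Then $\gamma_0\le2$ and $\sum\gamma_i=\infty$. Hence there is a first index $i$ with $\gamma_{i+1}\ge\gamma_i/2$, and it satisfies $t_{i+1}\le t_0+4$. Put
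$$a:=\varphi(t_i),\qquad\gamma:=\gamma_i,\qquad l:=\max\{1,\lfloor K\gamma/(16a)\rfloor\}.$$
Then $K\gamma\le32al$ and $\varphi(t_{i+1}+\gamma/2)\le4a$.

There is a polynomial $Q$ of degree at most $K$, with coefficients bounded by $M^K$, such that
$$|F^l-Q|\le4\quad\text{for }|\zeta|\le e^{t_{i+1}}.\tag{6}$$
If $l=1$, take $Q=F$. Otherwise let $m:=\lceil K/2\rceil$ and take the de la Vallée Poussin mean $Q=2\Sigma_{2m}-\Sigma_m$, where $\Sigma_m$ is the average of the first $m$ partial sums of $F^l$. This multiplies each coefficient by a number in $[0,1]$, leaves the degrees up to $m$ unchanged, and has norm at most $3$ on every circle. Schwarz's lemma, applied from the radius $e^{t_{i+1}+\gamma/2}$, bounds the left side of (6) by $4e^{4al-K\gamma/4}\le4$.

Suppose that $e^{t_{i+1}}\le M^{-64}/2$. Then the terms of $Q$ of degree greater than $K/64$ contribute at most $1$ on the disc in (6). On that disc, $F^l$ is therefore within $5$ of a polynomial of degree at most $K/64$. Between the radii $e^{t_i}$ and $e^{t_{i+1}}$, the maximum modulus of this polynomial grows by a factor at most $e^{K\gamma/64}\le e^{al/2}$. Thus
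$$e^{2al}-5\le e^{al/2}(e^{al}+5),$$
which is false because $al\ge2$.

Consequently $e^{t_0}\ge e^{-4}M^{-64}/2$. Since $|F|\le e^2$ on the circle of radius $e^{t_0}$, Cauchy's estimates finish the proof. □

We can now show that a resolvent bound on an arbitrarily short arc forces linearizability.

**Lemma 4.** *Let $P$ be a holomorphic germ fixing $0\in\mathbb C^d$, whose linear part $P_1$ has all its eigenvalues on the unit circle. Let $Ug:=g\circ P$. If $\{(1-qU)^{-1}:q\in\Gamma\}$ is tame for some arc $\Gamma$ in the open unit disc, then $P_1$ is diagonalizable and $P$ is analytically conjugate to $P_1$. The conjugacy is real if $P$ is real.*

*Proof.* We start with the a priori bound
$$\|[P^n]_j\|\le\big(C(n+1)^{2d+1}\big)^j\qquad(n\ge0,\ j\ge1).\tag{7}$$
For $n\ge1$, rescaling a Jordan basis gives a norm with $C^{-1}|z|\le|z|_n\le Cn^d|z|$ and $|P_1z|_n\le(1+1/n)|z|_n$. Then $|P(z)|_n\le(1+2/n)|z|_n$ whenever $|z|_n\le cn^{-d-1}$. So $P^n$ is bounded, uniformly in $n$, on a ball of radius $c'n^{-2d-1}$. This gives (7).

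Let $D_K$ be the least number $D\geq1$ such that $\|[P^n]_j\|\le D^j$ for all $n,j\le K$. It is nondecreasing in $K$, and $D_K\le C(K+1)^{2d+1}$. We prove that it is bounded.

Choose $\rho_0<\rho_1<1$ with $\Gamma\subset\{|q|<\rho_0\}$. In $\{|q|<\rho_1\}\setminus\Gamma$, the harmonic measure of the outer circle is at most some $\theta<1$ on $|q|=\rho_0$. Fix $\eta>0$ with $(1+\eta)\theta<1$, and write $k':=\lceil k^{1+\eta}\rceil$.

If $\|[P^n]_j\|\le D^j$ for $j\le k$, then the $k$-jet of $P^n$ has $\|\cdot\|_{1/(2D)}$-norm at most $1$. Hence $\|U^n\|_{(k)}\le(2D)^k$. For $|q|\le\rho_1$ this gives
$$\|(1-qU)^{-1}\|_{(k)}\le\frac{(2D_{k'})^k}{1-\rho_1}+C^k\sum_{n>k'}\rho_1^n(n+1)^{(2d+1)k}\le(CD_{k'})^k.$$
The last sum is bounded independently of $k$, because $k\le n^{1/(1+\eta)}$ in each term.

The logarithm of the left side is subharmonic in $q$ and is at most $k\log C$ on $\Gamma$. By the two-constants theorem [22], the left side is at most $(CD_{k'}^\theta)^k$ on $|q|=\rho_0$. Cauchy's estimates in $q$ now yield
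$$\|U^n\|_{(k)}\le\rho_0^{-n}(C_1D_{k'}^\theta)^k\qquad(n\ge0,\ k\ge1).\tag{8}$$

Fix $n\le K$, a coordinate $z_i$, and a point $v$ of the closed unit polydisc. Let
$$F(\zeta):=z_i\circ P^n\big(\zeta v/(C_1D_{K'}^\theta)\big).$$
Applying (8) to $z_i^l$ shows that $F$ satisfies Lemma 3 with $M=1/\rho_0$. That lemma and Cauchy's estimates in $v$ give
$$D_K\le CD_{K'}^\theta .$$
Iterate this inequality along $K_0=K$, $K_{m+1}=K_m'$. By (7), $\log D_{K_m}=O((1+\eta)^m)$, so $\theta^m\log D_{K_m}\to0$. Hence $D_K\le C^{1/(1-\theta)}$ for all $K$.

All the germs $P^n$ therefore extend to a common polydisc and are uniformly bounded there. The powers $P_1^n$ are bounded, so $P_1$ is diagonalizable and its negative powers are bounded too. The averages $\chi_N:=N^{-1}\sum_{n<N}P_1^{-n}P^n$ are bounded, are tangent to the identity, and satisfy $\chi_N\circ P=P_1\chi_N+O(1/N)$ near $0$. Any limit given by Montel's theorem is the required conjugacy. □

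The last lemma is used only for Theorem 3. For a quotient of a formal power series ring, "differentials" means the usual finite module of continuous differentials. For a domain, independence is understood over the fraction field.

**Lemma 5.** *Let $\mathcal A'\subset\mathcal A$ be domains, each a quotient of a formal power series ring over $\mathbb C$. Suppose that some algebra homomorphism $\mathcal A\to\mathcal A'$ is the identity on $\mathcal A'$. Then elements with independent differentials in $\mathcal A'$ have independent differentials in $\mathcal A$.*

*Proof.* Let $\mathfrak n$ be the kernel of the homomorphism and $\mathbb K$ the fraction field of $\mathcal A'$. The local ring $\mathcal A_{\mathfrak n}$ contains its residue field $\mathbb K$ and has dimension $e:=\dim\mathcal A-\dim\mathcal A'$.

We recall a standard argument [24, §30] showing that a $\mathbb K$-derivation $\partial$ of $\mathcal A_{\mathfrak n}$ vanishes if it kills a system of parameters $y_1,\dots,y_e$. The completion is finite over $\mathbb K[[y]]$. Differentiating an equation of least degree for $a\in\mathcal A_{\mathfrak n}$ over this ring gives $c\,\partial a=0$ with $c\ne0$. By flatness, nonzero elements of $\mathcal A_{\mathfrak n}$ are not zero divisors in the completion, so $\partial a=0$.

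The derivations killing $\mathcal A'$ thus have rank at most $e$. The differentials of $\mathcal A$ have rank $\dim\mathcal A$, so those coming from $\mathcal A'$ span a space of dimension at least $\dim\mathcal A'$. This is their rank in $\mathcal A'$, so no new linear relation appears. □

#### 2) Proof of Theorem 1

*R11 implies R12.* Use the coordinates of Definition 1, and put $A:=\partial_xF(0,0)$. In continuous time the equation becomes
$$\frac{\partial\pi}{\partial\omega}S\omega=A\pi+N(\pi,\omega),\qquad N(x,\omega):=F(x,\omega)/\vartheta(\omega)-Ax .$$
Here $N$ and $\partial_xN$ vanish at the origin. Let $\mathcal G(t)$ be the exponentially decaying Green's function of $\dot x-Ax$, and consider the map
$$\pi\longmapsto\int_{\mathbb R}\mathcal G(t)\,N\big(\pi(e^{-tS}\omega),e^{-tS}\omega\big)\,dt .$$
Complex Euclidean balls are invariant under $e^{tS}$. Choose $\delta$ small and then $r$ small. The map is a contraction on the holomorphic functions on $\{|\omega|<r\}$ that are real on real points and satisfy $\pi(0)=0$ and $|\pi|\le\delta$. Its fixed point solves the equation. In discrete time, replace the integral by a sum.

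*R12 implies R13.* For $g\in\mathfrak m^2$, the real and imaginary parts of $\mathcal D\pi=(\lambda+b)\pi+g$ form an equation of the type in R12. By Lemma 2(i), every stable $\lambda$ is regular.

*R13 implies R11.* Take $\Lambda$ from Lemma 2(ii). In discrete time, let $P:=s^{-1}$. Then $(1-\lambda U)^{-1}=\mathcal DR_{\lambda,0}$ is tame for $\lambda\in\Lambda$, and Lemma 4 proves the claim.

In continuous time, write $X:=\mathcal D$ for the vector field and $X_1$ for its linear part. The time-one map of $X$ need not be linearizable even when R11 holds. We shall instead apply Lemma 4 to a return map in a blow-up chart.

**I. Degenerate linear parts.** Suppose that $S$ is not diagonalizable. There are independent linear forms $x,y$ and a real $\nu$ with $X_1x=i\nu x$ and $X_1y=i\nu y+x$. Let $x^*$ be the form with coefficients conjugate to those of $x$. Then $p:=yx^*$ and $q:=xx^*$ satisfy $X_1p=q$ and $X_1q=0$.

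Neither $x$ nor $x^*$ is proportional to $y$, so there is a point with $p=0$ and $q\neq0$. At this point
$$[R_{\lambda,0}\,p^k]_{2k}=-\sum_{j=0}^k\lambda^{-j-1}X_1^jp^k$$
has modulus $k!\,|q|^k|\lambda|^{-k-1}$. This contradicts tameness, so $S$ is diagonalizable.

Suppose next that $S=0$. On $\mathcal J_k$ we have $\lambda^{k+1}R_{\lambda,0}=-\sum_{j\le k}\lambda^{k-j}X^j$. Bernstein's lemma gives $\|X^j\|_{(k)}\le C^k$ for all $j$. Hence, for some $r>0$,
$$\|(e^{tX}\omega_i)^l\|_r=\|e^{tX}\omega_i^l\|_r\le2e^{|t|}\qquad(t\in\mathbb C,\ l\ge1).$$
Taking $l$th roots shows that $|e^{tX}\omega_i|\le1$ on a fixed polydisc for all $t\in\mathbb C$. Liouville's theorem gives $X=0$, and R11 holds.

We may now assume that $S$ is diagonalizable and nonzero. After a constant rescaling of time and a complex linear change of variables, we have $X_1z_j=i\nu_jz_j$ with $\nu_1=1$ and $\nu_2=-1$. After a dilation, $\|Xz_j\|<\infty$ for all $j$. Put $I:=z_1z_2$, so that $X_1I=0$.

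**II. Allowing division by $I$.** Let $\mathcal K$ be the algebra of formal sums $\sum_{k\ge k_0}F_k$, where $F_k\in\mathbb C[z,1/I]$ is homogeneous of degree $k$. The least degree present is the *order*, and $\|F_k\|$ is the sum of the moduli of the Laurent coefficients.

The operator $X_1$ is diagonal on Laurent monomials, and $X-X_1$ raises degrees. Thus $F_t:=e^{-tX}F$ defines automorphisms of $\mathcal K$, and each coefficient of $F_t$ grows at most polynomially in real $t$. For $c\in\mathcal K$ of positive order, variation of constants gives, coefficient by coefficient,
$$(X-\lambda-c)^{-1}F=\int_0^\infty\exp\Big(\lambda t+\int_0^tc_\tau\,d\tau\Big)F_t\,dt .\tag{9}$$

Let $b\in\mathfrak m^3$ and $g$ be power series with $\|b\|\le M$ and $\|g\|<\infty$. We claim that, for $\lambda\in\Lambda$ and $n\ge0$,
$$\Theta:=I^n(X-\lambda-b/I)^{-1}(g/I^n)\quad\text{satisfies}\quad\|[\Theta]_k\|\le C^{k+n+1}\|g\|,\tag{10}$$
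where $C$ depends on $M$ but not otherwise on these data.

Introduce scalar parameters $\epsilon,\eta$, and set
$$Q:=(1-\epsilon+\eta I)^{-1},\qquad\Xi:=R_{\lambda,\eta bQ}(gQ^n)=\sum_{l,m\ge0}\Xi_{l,m}\,\epsilon^l\eta^m .$$
For $(\epsilon,\eta)$ in a fixed small polydisc, $\|Q\|\le2$ and $\|\eta bQ\|\le1$. Lemma 2(ii) and Cauchy's estimates give
$$\|[\Xi_{l,m}]_k\|\le C^{k+l+m+n+1}\|g\|.\tag{11}$$

Now express $\Xi$ by (9), as a formal series in $\epsilon,\eta$, and then substitute $\epsilon=\kappa$ and $\eta=\kappa/I$. With $\delta_t:=1-I_t/I$, the integrand becomes
$$\exp\Big(\lambda t+\int_0^t\frac{\kappa\,b_\tau/I}{1-\kappa\delta_\tau}\,d\tau\Big)\frac{g_t}{(1-\kappa\delta_t)^n}.$$
Both $\delta_t$ and $b_t/I$ have positive order, because $X_1I=0$ and $b\in\mathfrak m^3$. The coefficient of $\kappa^j$ therefore has order at least $j$, and we may set $\kappa=1$ degree by degree. Since $1-\delta_t=I_t/I$, the result is $I^n$ times the integrand of (9) for $c=b/I$ and $F=g/I^n$. Hence
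$$[\Theta]_k=\sum_{l+m\le k}I^{-m}[\Xi_{l,m}]_{k+2m},$$
and (10) follows from (11).

**III. A linearizable return map.** Write $Xz_1=i(z_1+w)$ with $w\in\mathfrak m^2$, and put
$$\beta:=w/z_1,\qquad a:=(1+\beta)^{-1},\qquad Y:=aX .$$
Use the chart $z_1=\zeta$, $z_j=\zeta v_j$ for $j\ge2$. There $\beta$ is analytic and divisible by $\zeta$. The field $Y$ is analytic near $(\zeta,v)=0$, with
$$Y\zeta=i\zeta,\qquad Yv_j=i(\nu_j-1)v_j+O(\zeta).$$
Thus the origin of the chart is an equilibrium with imaginary eigenvalues. Moreover, $Y$ preserves $\mathbb C[v][[\zeta]]\subset\mathcal K$, where the degree in $\mathcal K$ is the degree in $\zeta$.

The equation $(Y-\lambda)F=G$ is equivalent to
$$(X-\lambda-\lambda z_2w/I)F=(1+\beta)G .$$
Let $G=\zeta^pv^\alpha$ with $p\in\mathbb Z$, and take $n:=|p|+|\alpha|+1$. Then $I^n(1+\beta)G$ is the product of $z_1+w$ and an ordinary monomial. By (10),
$$\|[(Y-\lambda)^{-1}G]_{p+j}\|\le C^{1+|p|+|\alpha|+j}\qquad(j\ge0).$$
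For $m\in\mathbb Z$ we have $(Y-\lambda+im)^{-1}=\zeta^{-m}(Y-\lambda)^{-1}\zeta^m$. On jets in the variables $(\zeta,v)$, it follows that
$$\|(Y-\lambda+im)^{-1}\|_{(k)}\le C^{k+|m|}.\tag{12}$$

Let $T$ be the period of $e^{it}$, and let $Z:=Y-\lambda$ on $\mathcal J_k$. The partial fraction expansion of the hyperbolic cotangent gives
$$(1-e^{-TZ})^{-1}=\frac12+\frac1T\sum_{m\in\mathbb Z}(Z+im)^{-1},\tag{13}$$
with symmetric summation. For a fixed small $r$, the norm of $Z$ on $(\mathcal J_k,\|\cdot\|_r)$ is at most $C_0k$.

By (12), the terms of (13) with $|m|\le2C_0k$ contribute at most $C^k$. For larger $m$, the terms $\pm m$ add up to $2Z(Z^2+m^2)^{-1}$, whose norm for $\|\cdot\|_r$ is at most $4C_0k/m^2$. The sum of these norms is bounded, and returning to $\|\cdot\|$ costs a factor $r^{-k}$.

Thus the family $(1-e^{T\lambda}e^{-TY})^{-1}$, $\lambda\in\Lambda$, is tame. Let $\Psi_t$ be the flow of $Y$. By Lemma 4, $\Psi_{-T}$ is analytically conjugate to a unitary linear map. Hence there is a polydisc $\Delta$ in the chart on which, for all real $t$, the map $\Psi_t$ is defined and uniformly small, its Jacobian and inverse Jacobian are uniformly bounded, and
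$$|a\circ\Psi_t-1|\le1/2.\tag{14}$$

**IV. Returning to the origin.** Let $E_0:=\sum z_j\partial/\partial z_j$ be the Euler field, and let $L_X$ denote the Lie derivative. For $\mu>0$, define the following formal vector field and bivector field in the variables $z$:
$$E_\mu:=\mu(\mu+L_X)^{-1}E_0,\qquad V_\mu:=E_\mu\wedge X .$$
The inverse exists because $L_X$ has imaginary spectrum on jets. Both objects are real in the original coordinates $\omega$. Since $[X_1,E_0]=0$, we have $E_\mu=E_0+O(|z|^2)$. Also,
$$L_XV_\mu=\mu(E_0\wedge X-V_\mu).\tag{15}$$

A formal field vanishing at the origin lifts to the chart. There,
$$(L_Y+\mu a)(E_\mu\wedge Y)=\mu a\,E_0\wedge Y .$$
This equation has exactly one formal bivector solution at $(\zeta,v)=0$. It also has the holomorphic solution
$$\int_0^\infty\mu\,(a\circ\Psi_{-t})\exp\Big(-\mu\int_0^ta\circ\Psi_{-\tau}\,d\tau\Big)\,\Psi_{-t}^*(E_0\wedge Y)\,dt .$$
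By (14), this solution is bounded on $\Delta$ independently of $\mu$.

The components $(E_\mu z_j)(Xz_l)-(E_\mu z_l)(Xz_j)$ of $V_\mu$, written in the chart, are therefore uniformly bounded on $\Delta$. The chart sends distinct monomials in $z$ to distinct monomials of at most twice the degree. Hence $\|[V_\mu]_k\|\le C^{k+1}$ for all $\mu>0$.

Along some sequence $\mu\to0$, the coefficients of $V_\mu$ converge to those of a convergent real bivector field $V$. By (15), $L_XV=0$.

Let $\mathcal M$ be the module of bivectors $E'\wedge X$, where $E'$ is convergent and of order at least $2$. The $k$-jets of its elements form a finite-dimensional space. This space contains the $k$-jet of every $V_\mu-E_0\wedge X$, hence that of $V-E_0\wedge X$. Krull's intersection theorem [24] gives $V-E_0\wedge X\in\mathcal M$. Taking real parts, we obtain $V=E\wedge X$ with $E=E_0+O(|z|^2)$ real-analytic.

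The identity $L_XV=0$ reads $[X,E]\wedge X=0$. The germs $Xz_1$ and $Xz_2$ have independent linear parts and are therefore coprime. Thus $[X,E]=cX$ for a real-analytic function $c$. Comparing linear parts gives $c(0)=0$.

By Poincaré's linearization theorem, there are real-analytic coordinates, tangent to the original ones, in which $E=E_0$. In these coordinates put $\varrho:=\exp\sum_{k\ge1}[c]_k/k$. Then $E_0\varrho=c\varrho$, so $[E_0,\varrho X]=0$. An analytic field commuting with $E_0$ is linear, so $\varrho X=X_1$. Since $S$ is similar to a real skew-symmetric matrix, R11 follows with $\vartheta=1/\varrho$. □

#### 3) Proof of Theorem 2

By Theorem 1 and uniqueness of $\pi$, every moment is analytic. It vanishes at $0$, so it lies in $\mathcal H_r$ for small $r$. Conversely, Section IV-B shows that every element of $\mathcal H_r$ is the moment of a model of order $d$. □

#### 4) Proof of Theorem 3

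We show that a reduced model forces one of finitely many canonical formal invariant manifolds of the plant to converge. We then show that such convergence, on a nonmeagre set of plants, implies R13.

We use two facts about analytic algebras, that is, quotients of rings of convergent complex power series.

- The completion of an analytic algebra that is a domain is again a domain [25].
- *Gabrielov's theorem* [19], [20]. Let $\Phi:\mathcal O\to\mathcal A$ be a homomorphism from a convergent power series ring to an analytic domain, with completion $\hat\Phi$. The generic rank of its differential is at most $\dim(\hat{\mathcal O}/\ker\hat\Phi)$. If equality holds, then $\dim(\mathcal O/\ker\Phi)$ has the same value.

**I. Canonical invariant manifolds.** Let $\mathbb G$ be the additive group $\mathbb C$ if $\mathbb T=\mathbb R$, and the multiplicative group $\mathbb C\setminus\{0\}$ if $\mathbb T=\mathbb Z$. Let $\mathbb G_S$ be the subgroup generated by the eigenvalues of $S$.

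Call $A$ *free* if its eigenvalues $\lambda_1,\dots,\lambda_{d_x}$, listed with multiplicity, belong to $\mathbb G$ and are independent over $\mathbb Z$ in $\mathbb G/\mathbb G_S$. Each of the countably many possible relations defines a nowhere dense set of real matrices. So a generic plant has free $A$ and an observable linearization.

Let $\mathcal L$ be the analogue of $\mathcal D$ for the cascade (1)–(2), acting on $\mathbb C[[x,\omega]]$. The projections onto the generalized eigenspaces of $\mathcal L$ are compatible across the jet spaces. They decompose every series into *components*, finitely many of which are nonzero in each jet.

Eigenvalues of components add under products in continuous time, and multiply in discrete time. An invariant ideal contains the components of its elements, and intertwining homomorphisms preserve components. The same statements hold for the cascade of a model with (2), and for its quotients by invariant ideals.

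Let $A$ be free, and let $x_i$ be coordinates diagonalizing $A$, chosen compatibly with complex conjugation. Let $\phi_i$ be the component of $x_i$ with eigenvalue $\lambda_i$. Its linear part is $x_i$ plus a linear form in $\omega$, so $(\phi,\omega)$ is a formal coordinate system.

By freeness, the spaces $\phi^\alpha\mathbb C[[\omega]]$ correspond to distinct cosets of $\mathbb G_S$. Hence an invariant ideal containing $\sum_\alpha c_\alpha(\omega)\phi^\alpha$ contains each term of this sum.

For nonempty $J\subset\{1,\dots,d_x\}$, solve the equations $\phi_i=0$, $i\in J$, formally as
$$x_J=H_J(x_{J^c},\omega).$$
The substitution $x=\hat\pi(\omega)$ intertwines $\mathcal L$ with $\mathcal D$. It kills every $\phi_i$, because $\lambda_i\notin\mathbb G_S$. Thus
$$\hat\pi_J=H_J(\hat\pi_{J^c},\omega).\tag{16}$$

**II. A reduced model makes some $H_J$ converge.** Let the plant have free $A$ and an observable linearization. Suppose that a model of order $d_\xi<d_x$ matches it formally. Denote the model's output map by $\bar h$, its cascade operator by $\bar{\mathcal L}$, and its formal center manifold by $\hat\xi(\omega)$.

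By observability and the inverse function theorem, $x$ is an analytic function of $\omega$ and the germs $\mathcal L^jh$, $0\le j<d_x$. Replace each $\mathcal L^jh$ by $\bar{\mathcal L}^j\bar h$ in this function. Both restrict to $\mathcal D^j\hat W$ on the respective formal center manifolds. We obtain a convergent map $G(\xi,\omega)$ with
$$G(\hat\xi(\omega),\omega)=\hat\pi(\omega).$$

Let $\mathfrak p$ be the ideal of convergent series in $(\xi,\omega)$ that vanish upon substituting $\xi=\hat\xi(\omega)$. It is prime and $\bar{\mathcal L}$-invariant, and it contains the entries of $\bar{\mathcal L}G-f(G,\ell)$. Therefore
$$\Phi:\mathbb C\{x,\omega\}\to\mathcal A:=\mathbb C\{\xi,\omega\}/\mathfrak p,\qquad F\mapsto F(G,\omega),$$
intertwines $\mathcal L$ with $\bar{\mathcal L}$.

The completion $\hat{\mathcal A}$ is a domain, so $\ker\hat\Phi$ is an invariant prime ideal. It contains no nonzero series in $\omega$ alone, because substituting $\hat\xi$ retracts $\hat{\mathcal A}$ onto $\mathbb C[[\omega]]$. By Step I,
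$$\ker\hat\Phi=(\phi_i:i\in J)\tag{17}$$
for some $J$. As the data are real, $J$ is closed under conjugation of eigenvalues.

For $i\notin J$, the element $\psi_i:=\hat\Phi\phi_i$ is nonzero and has eigenvalue $\lambda_i$. Modulo $\mathbb G_S$, these $\lambda_i$ thus lie in a group generated by at most $d_\xi$ eigenvalues of the model. Freeness gives $|J^c|\le d_\xi$, so $J$ is nonempty.

We next compute the generic rank of $\Phi$. In continuous time let $\mathcal A':=\hat{\mathcal A}$. In discrete time let $\mathcal A'$ consist of the elements with no component of eigenvalue $0$. This is a subring, complementary to the ideal formed by the components of eigenvalue $0$. In both cases, each inclusion in
$$\mathbb C[[\omega]]\subset\mathcal A'\subset\hat{\mathcal A}$$
satisfies the hypothesis of Lemma 5. In particular, the $d\omega_j$ are independent in $\mathcal A'$.

Since $A$ is free and $\mathbb Q$ is divisible, there are homomorphisms $\chi_j:\mathbb G\to\mathbb Q$ that vanish on $\mathbb G_S$ and satisfy $\chi_j(\lambda_i)=\delta_{ij}$. Multiplying each component of eigenvalue $\mu$ by $\chi_j(\mu)$ defines a continuous derivation $\partial_j$ of $\mathcal A'$, with
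$$\partial_j\omega=0,\qquad\partial_j\psi_i=\delta_{ij}\psi_i .$$
Hence the $d\psi_i$, $i\notin J$, together with the $d\omega_j$, are independent in $\mathcal A'$. By Lemma 5 they are independent in $\hat{\mathcal A}$.

Completion does not change the vanishing of Jacobian minors. So $\Phi$ has generic rank at least $|J^c|+d$, which is the dimension of the quotient by (17). Gabrielov's theorem shows that the quotient by $\ker\Phi$ has this dimension too.

The ideal generated by $\ker\Phi$ in $\mathbb C[[x,\omega]]$ is prime and is contained in (17). The quotients have equal dimension, so the two ideals coincide. Thus $\ker\Phi$ contains convergent functions with the same linear parts as the $\phi_i$, $i\in J$. They vanish on the graph of $H_J$. By the implicit function theorem, $H_J$ converges.

**III. From a nonmeagre set to all nonlinear terms.** Suppose that R31 fails on a nonmeagre subset of $\mathcal P_{d_x}$. The matrices with distinct eigenvalues are covered by countably many open sets on which eigenvalues and eigenvectors can be labeled continuously. By Step II, there are a nonempty conjugation-closed $J$ and a constant $M$ such that
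$$\|[H_J]_k\|\le M^k\quad\text{for all }k\tag{18}$$
on a set of plants with free $A$ that is dense in some ball. Each coefficient of $H_J$ is continuous on the plants with free $A$. So (18) holds for all such plants in the ball. Choose one of them, with dynamics $f^0$ and matrix $A^0$.

Let $A$ be free and close to $A^0$. Let $f$ be *any* real-analytic germ with $f(0,0)=0$ and $\partial_xf(0,0)=A$. Put
$$\tilde f:=f-f^0-(A-A^0)x,\qquad f^t(x,u):=f^0(x,u)+(A-A^0)x+\tilde f(tx,tu).$$
Every $f^t$ has matrix $A$, and $f^1=f$. For small $t\ge0$, the plant with dynamics $f^t$ lies in the ball.

For fixed $A$ and $S$, the spectral projections on $\mathcal J_k$ are fixed polynomials in $\mathcal L$. Also, $\partial\phi_J/\partial x_J$ is the identity at the origin. Hence each coefficient of $H_J$ is a polynomial in the remaining Taylor coefficients of the cascade, and so a polynomial in $t$.

To bound its degree, substitute $x=t^{-2}\tilde x$ and $\omega=t^{-3}\tilde\omega$. This leaves $A$ and $S$ unchanged. Every other coefficient of $\tilde x^\alpha\tilde\omega^\gamma$ in the plant equation is $O(t^{2-|\alpha|-2|\gamma|})$, hence bounded as $t\to\infty$. The coefficients of the generator are bounded too. So the rescaled $H_J$ has bounded coefficients, and $[H_J]_k$ has degree at most $3k$ in $t$.

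By (18) and Bernstein's lemma, $H_J$ converges for $f$.

**IV. Testing the generator.** Pick $i\in J$. Write $A^0=A_o\oplus A_1$ over $\mathbb R$, where $A_1$ carries the eigenvalue $\lambda_i$ and, if it is not real, its conjugate. Since $d_x\ge d+2$, Lemma 1 applies to $A_o$.

For $\lambda=\lambda_i+\tau$, with $\tau$ real and small, consider the dynamics
$$\sigma x_o=f_o(x_o,u),\qquad\sigma x_i=\big(\lambda+b(\Pi^+x_o)\big)x_i+g(\Pi^+x_o),$$
where $b\in\mathfrak m$ and $g\in\mathfrak m^2$ are convergent. If $\lambda_i$ is real, take $x_i,b,g$ real. Otherwise $x_i$ is a complex variable representing two real states.

The matrix $A$ of this system is close to $A^0$ and does not depend on $b,g$. It is free for all but countably many $\tau$, because each forbidden relation is analytic in $\tau$ and fails at $\tau=0$. For these $\tau$, Step III shows that $H_J$ converges.

The formal center manifold is $x_o=\Pi\omega$, $x_i=R_{\lambda,b}g$. Since $J$ is closed under conjugation, the coordinates $x_{J^c}$ depend only on $x_o$. By (16), $R_{\lambda,b}g$ converges. Lemma 2(i) shows that $\lambda$ is regular, so R13 holds. By Theorem 1 the generator is essentially linear, contrary to the hypothesis. Hence R31 is generic.

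Finally, if $\hat W$ converges, Section IV-B gives a model of order $d<d_x$ that matches the plant formally. So R31 implies that $\hat W$ diverges, and Section II-B gives the rest of R32. □

## VI. Examples

**The mechanism of divergence.** Consider the four-dimensional generator
$$\dot z_1=iz_1,\qquad\dot z_2=i(1+|z_2|^2)z_2 .$$
The solution of $\mathcal D\pi=-\pi+(\bar z_1z_2)^m$ is $(\bar z_1z_2)^m/(1+im|z_2|^2)$. Its complex singularities approach the origin as $m$ grows. For the analytic forcing $\sum_{m\ge1}(\bar z_1z_2)^m$, the coefficient of $(\bar z_1z_2)^m|z_2|^{2m}$ in the solution has modulus $m^m$, so the series diverges. Theorem 1 shows that divergence occurs whenever essential linearity fails, even if no finite jet of the generator reveals the failure.

**The generators of [1].** The generator G1 of [1, Sec. VI] is linear and periodic, of order $8$. The generator G2 factors as
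$$s(\omega)=50\,\big(1+c(\omega)\big)\begin{bmatrix}\omega_2\\-\omega_1\end{bmatrix},\qquad c(\omega):=\omega_1\cos(\omega_2)\sin(\omega_1^2).$$
Both are essentially linear and satisfy Assumption 1, so Theorem 2 applies to each.

Since $c$ is odd, the period of G2 on a small circle is $\frac1{50}\oint(1-c^2)^{-1}d\theta$. This is a nonconstant analytic function of the radius, which has two consequences.

- *Parallel connection.* Run G1 and G2 together and add their outputs. The resulting generator has order $10$ and satisfies Assumption 1. When both parts are excited, an orbit is periodic exactly when the two periods are commensurable, so Proposition 1 applies. By Theorem 3, a generic plant of order at least $12$ has no exact analytic reduced model for this generator. Yet every plant has a model of order $8$ for G1 and one of order $2$ for G2.

- *Sampling.* Sample G2 with a step $\delta$ such that $\sin(50\delta)\ne0$. The resulting discrete-time generator satisfies Assumption 1. Its rotation number varies with the radius, so Proposition 1 applies again. A generic discrete-time plant of order at least $4$ has a moment that lies in no RKHS with an analytic kernel.

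## VII. Conclusions and Future Perspectives

For analytic, neutrally stable generators with observable linearization, three local properties coincide: all moments are analytic, all plants have exact analytic models of bounded order, and the generator is essentially linear. When they hold, the kernels (4) describe exactly the possible moments. When they fail, not even one state can be removed from a generic plant of order at least $d+2$ while keeping the model analytic and the matching exact.

Two questions remain open. The first is whether Theorem 3 extends to plants of order below $d+2$; the restriction enters through the observer in Step IV of its proof. The second is quantitative: for a generator that is not essentially linear, one would like to know how fast the Taylor coefficients of the moment grow, and which nonanalytic kernels give the best estimation rates.
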